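# Exact Reconstruction by ℓᵖ Minimization from Restricted Isometry Bounds of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Restricted isometry conditions for $\ell^p$ minimization, $0<p\le1$, usually examine the measurement matrix at one or two sparsity levels. We give a criterion for reconstructing all $K$-sparse signals that uses lower isometry bounds of every order up to $S\ge4K/3$, together with one upper bound of order $S$. It is optimal to within one in $K$: when it fails, some matrix obeying the same bounds fails on a $(K+1)$-sparse signal. The criterion contains Chartrand's theorem and yields a series test with the best possible constant. Its gain over conditions using any fixed number of orders can be arbitrarily large. All results concern global minimizers.

**Index Terms**—Compressed sensing, nonconvex optimization, null space property, restricted isometry constants.

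## I. INTRODUCTION

A central question in compressed sensing is which properties of an $M\times N$ matrix $\Phi$ ensure that every $K$-sparse $x\in\mathbb C^N$ is the unique solution of

$$\min_u\|u\|_p,\quad\text{subject to }\Phi u=\Phi x, \tag{1}$$

where $0<p\le1$. Many answers use the restricted isometry constant $\delta_s$ of [1], the least $\delta$ such that $\big|\|\Phi c\|_2^2-\|c\|_2^2\big|\le\delta\|c\|_2^2$ for all $s$-sparse $c$. Chartrand [2] proved that it suffices to have

$$\delta_{aK}+b\,\delta_{(a+1)K}<b-1,\qquad b>1,\quad a=b^{p/(2-p)}. \tag{2}$$

(We read nonintegral orders as rounded up.)

Later work has sought the best threshold at a given order. Foucart and Lai [3] used the ratio of the upper and lower isometry bounds. Davies and Gribonval [4] constructed counterexamples with a one-dimensional null space, and gave tight conditions of order $2K$ for matrices of unit spectral norm. For $p=1$, Cai and Zhang [5] proved the sharp condition $\delta_{tK}<\sqrt{(t-1)/t}$ for $t\ge4/3$, and Zhang and Li [6] settled $t<4/3$. For $p<1$, the sharp bound on $\delta_{2K}$ is due to Zhang and Li [7]. Extensions to $1<t\le2$ appear in [8], [9], and conditions of higher order in [10].

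A threshold that is sharp at one order still discards what is known at the others. In this letter, we show that the contributions of different orders add up. With $S=(a+1)K$, condition (2) reads

$$(S-K)\left(\frac{1-\delta_S}{(1+\delta_{S-K})(S-K)}\right)^{p/2}>K^{1-p/2}.$$

One consequence of our main theorem is that, for $S\ge4K/3$ and $0<\delta_S<1$, reconstruction follows from

$$\sum_{s=K+1}^{S}\left(\frac{1-\delta_s}{(1+\delta_S)(s-K)}\right)^{p/2}\ge\frac{\pi p/2}{\sin(\pi p/2)}\,K^{1-p/2}.$$

The theorem itself is stronger, and has a converse. It contains (2) and the sharp conditions of [5] and [7] as cases in which only one order is used. We first prove the theorem and its consequences. We then give two examples that measure the gain, one deterministic and one Gaussian.

## II. RESTRICTED ISOMETRY BOUNDS OF ALL ORDERS

Throughout, $q=p/2$, and $S>K\ge1$ are integers. The vector $h_{[s]}$ retains $s$ entries of $h$ of largest magnitude, and $h_{>s}=h-h_{[s]}$. We write $L_s(\Phi)$ for the minimum of $\|\Phi c\|_2^2$ over $s$-sparse unit vectors.

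Our information about $\Phi$ consists of numbers $U>0$ and $\lambda_1,\dots,\lambda_S\in(0,1)$ such that

$$\lambda_sU\|c\|_2^2\le\|\Phi c\|_2^2\le U\|c\|_2^2\quad\text{whenever }\|c\|_0\le s\le S. \tag{3}$$

If $0<\delta_S<1$, one may take $U=1+\delta_S$ and $\lambda_s=(1-\delta_s)/U$.

For $g\in\mathbb R^S$, put $R_s=1-g_1-\dots-g_s$. Call $g$ *admissible* if

$$g_1\ge\dots\ge g_S>0\quad\text{and}\quad R_s\ge\lambda_s\quad(1\le s\le S).$$

Define

$$P(g)=\sum_{s=1}^Kg_s^q,\qquad Q(g)=\sum_{s=K+1}^Sg_s^q+R_S\,g_S^{q-1},\qquad\Gamma=\max_{g\text{ admissible}}\frac{P(g)}{Q(g)}. \tag{4}$$

The maximum exists by compactness, since $P/Q\le Kg_S^{1-q}/\lambda_S$ tends to zero with $g_S$. The number $\Gamma$ depends only on $p$, $K$, and the $\lambda_s$.

*Theorem 1:* Let $p\in(0,1]$, and let the real or complex matrix $\Phi$ satisfy (3).

(a) If $S\ge4K/3$ and $\Gamma<1$, then every $K$-sparse $x$ is the unique minimizer of (1).

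(b) If $S\ge2K$, then $\|h_{[K]}\|_p^p\le\Gamma\|h_{>K}\|_p^p$ for every $h\in\ker\Phi$.

The definition of $\Gamma$ is modeled on the matrices of [4]. Let $\Phi_h$ have orthonormal rows and null space spanned by $h$. Then $\|\Phi_hc\|_2^2=\|c\|_2^2-|\langle c,h\rangle|^2/\|h\|_2^2$, so

$$L_s(\Phi_h)=\|h_{>s}\|_2^2/\|h\|_2^2. \tag{5}$$

The $g_s$ play the part of the squared entries of a unit null vector, whose remaining energy $R_S$ is divided into entries of square $g_S$. The theorem says that, apart from rounding, these matrices are the worst ones at all orders simultaneously, although (3) does not bound the spectral norm by $\sqrt U$.

We need the sparse representation of a polytope from [5], with an extra inequality. The construction is the pivotal sampling method of Deville and Tillé [11].

*Lemma 2:* Let $H$ be real symmetric, with $\langle c,Hc\rangle\ge0$ for all 2-sparse $c$. Let $\theta>0$, and let $\tau\in[0,\theta]^N$ have sum $n\theta$, with $n$ an integer. There is a random vector $Z$, supported within the support of $\tau$, with $n$ entries equal to $\theta$ and the others zero, such that

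$$\mathbb EZ=\tau,\qquad\mathbb E\langle Z,HZ\rangle\ge\langle\tau,H\tau\rangle.$$

*Proof:* Start from $\tau$. If the current vector has an entry in $(0,\theta)$, it has at least two, say at $k$ and $l$. The line through it in direction $e_k-e_l$ meets $[0,\theta]^N$ in a segment. Move to one of the endpoints, with probabilities that preserve the mean. The quadratic form is convex on this segment, so its expectation does not decrease. The sum is preserved, the support does not grow, and fewer entries lie in $(0,\theta)$. The process therefore ends within $N$ steps. $\square$

*Proof of Theorem 1:* Let $h\in\ker\Phi$ be nonzero. Since $\lambda_S>0$, it has more than $S$ nonzero entries. Put $\gamma=\|h_{[K]}\|_p^p/\|h_{>K}\|_p^p$. We shall prove that

$$2(S-K)(1+\gamma)\ge S\quad\Longrightarrow\quad\gamma\le\Gamma. \tag{6}$$

The premise always holds when $S\ge2K$, which gives (b). It also holds when $S\ge4K/3$ and $\gamma\ge1$, so the hypotheses of (a) force $\gamma<1$. This is the null space property of [12]: if $x$ has support $T$ with $|T|\le K$, then

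$$\|x+h\|_p^p\ge\|x\|_p^p-\|h_T\|_p^p+\|h_{T^c}\|_p^p>\|x\|_p^p.$$

To prove (6), permute the columns and multiply them by unimodular scalars so that $h_1\ge h_2\ge\dots\ge0$. Let $H$ be the entrywise real part of $I-\Phi^*\Phi/U$. Then $Hh=h$, and

$$0\le\langle c,Hc\rangle\le(1-\lambda_s)\|c\|_2^2\quad\text{for real }c\text{ with }\|c\|_0\le s\le S. \tag{7}$$

*Step 1: Sampling the tail.* Let $j$ be the least index in $\{K,\dots,S-1\}$ with $\sum_{i>j}h_i\ge(S-j)h_{j+1}$. The index $S-1$ qualifies, so $j$ exists. Set

$$n=S-j,\qquad\tau=h_{>j},\qquad\theta=\|\tau\|_1/n.$$

Then $\tau\in[0,\theta]^N$. If $j>K$, minimality gives $\theta<h_j$.

Take $Z$ from Lemma 2, and put

$$X=h_{[j]}+Z,\qquad\alpha=\frac{\mathbb E\langle Z,HX\rangle}{n\theta}.$$

We have $\mathbb EX=h$ and

$$n\theta\alpha\ge\langle\tau,Hh_{[j]}\rangle+\langle\tau,H\tau\rangle=\langle\tau,h\rangle=\|\tau\|_2^2>0.$$

The function $t^{p-1}$ is convex and nonincreasing. Jensen's inequality, with weights $\tau_i/\|\tau\|_1$ on the support of $\tau$, gives

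$$\|\tau\|_p^p\ge\|\tau\|_1\left(\frac{\|\tau\|_2^2}{\|\tau\|_1}\right)^{p-1}\ge n\theta\alpha^{p-1}. \tag{8}$$

*Step 2: Reduction to $S$ dimensions.* Define a random isometry $\Pi:\mathbb R^S\to\mathbb R^N$ as follows. It sends $e_i$ to $e_i$ for $i\le j$. It sends the other $n$ basis vectors to those indexed by the support of $Z$, in uniformly random order.

Since $\Pi$ preserves sparsity, the $S\times S$ matrix $A=\mathbb E[\Pi^{\mathsf T}H\Pi]$ also satisfies (7). In particular, it is positive semidefinite. Consider the vectors

$$\xi=(h_1,\dots,h_j,\theta,\dots,\theta),\qquad v=(h_1,\dots,h_j,\alpha,\dots,\alpha)$$

in $\mathbb R^S$. We have $\Pi\xi=X$, so $(A\xi)_i=\mathbb E\langle\Pi e_i,HX\rangle$. For $i\le j$ this equals $(Hh)_i=h_i$. For $i>j$ it equals $\alpha$, because $\mathbb E[\Pi e_i\mid Z]=Z/(n\theta)$. Thus $A\xi=v$. Put

$$W=\langle\xi,A\xi\rangle=\|h_{[j]}\|_2^2+n\theta\alpha.$$

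From $W\le\|\xi\|_2^2$ we obtain $\alpha\le\theta$.

For nonempty $E\subset\{1,\dots,S\}$, the Cauchy–Schwarz inequality for $A$ gives

$$\|v_E\|_2^4=\langle v_E,A\xi\rangle^2\le(1-\lambda_{|E|})\|v_E\|_2^2\,W.$$

Hence the single vector $v$ obeys the constraints of every order:

$$\sum_{i\in E}\frac{v_i^2}{W}\le1-\lambda_{|E|}. \tag{9}$$

Let $\mu=\|h_{[K]}\|_2/\sqrt K$, so that $\mu\ge h_K$ and $K\mu^p\ge\|h_{[K]}\|_p^p$. Replace the first $K$ entries of $v$ by $\mu$. This preserves $\|v\|_2$. It also preserves (9), as one sees by averaging over permutations of the first $K$ indices.

*Step 3: The case $\alpha\le\mu$.* Now $v$ is nonincreasing, since $\alpha\le\theta<h_j$ when $j>K$. By (9), $g_i=v_i^2/W$ is admissible, and $R_S=n\alpha(\theta-\alpha)/W$. By (8),

$$W^qQ(g)=\sum_{i=K+1}^jh_i^p+n\theta\alpha^{p-1}\le\|h_{>K}\|_p^p.$$

Also $W^qP(g)=K\mu^p\ge\|h_{[K]}\|_p^p$. Therefore $\gamma\le\Gamma$.

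*Step 4: The case $\alpha>\mu$.* Here necessarily $j=K$ and $n=S-K$. Put $z=\alpha/\mu>1$. Every entry of $\tau$ is at most $\mu$, so

$$n\theta\le\mu^{1-p}\|h_{>K}\|_p^p\le K\mu/\gamma,\qquad W\le K\mu^2\,\frac{\gamma+z}{\gamma}.$$

The premise of (6) gives

$$\frac{\|v\|_2^2}{\mu^2}=K+nz^2\ge S+2n(z-1)\ge S\,\frac{\gamma+z}{1+\gamma}.$$

Thus the mean of the numbers $v_i^2/W$ is at least $\beta=\gamma/((1+\gamma)K)$. Applying (9) to the $s$ largest of them yields $s\beta\le1-\lambda_s$. The constant sequence $g_i=\beta$ is therefore admissible, and it has $P/Q=K/(\beta^{-1}-K)=\gamma$. This proves (6). $\square$

Little more can be deduced from (3) when the size of the matrix is not prescribed.

*Theorem 3:* For any $p,K,S,U$, and $\lambda_1,\dots,\lambda_S$ as above, there is a real matrix satisfying (3) with a null vector $h$ such that

$$\|h_{[K]}\|_p^p>\frac{S-K}{S-K+1}\,\Gamma\,\|h_{>K}\|_p^p,\qquad\|h_{[K+1]}\|_p^p>\Gamma\,\|h_{>K+1}\|_p^p.$$

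In particular, if $\Gamma\ge1$, some $(K+1)$-sparse $x$ is not a minimizer of (1).

*Proof:* Let $g$ attain $\Gamma$. Form $h$ from $\sqrt{g_1},\dots,\sqrt{g_S}$ by appending $\lceil R_S/g_S\rceil$ copies of $\sqrt{g_S}$. Then $\|h\|_2\ge1$ and $\|h_{[s]}\|_2^2\le1-\lambda_s$. By (5), $\sqrt U\,\Phi_h$ satisfies (3). Moreover,

$$\|h_{[K]}\|_p^p=P(g),\qquad\|h_{>K}\|_p^p<Q(g)+g_S^q.$$

The first assertion follows from $Q(g)\ge(S-K)g_S^q$, and the second from $g_{K+1}\ge g_S$. If $\Gamma\ge1$, then $-h_{>K+1}$ has the same measurements as $x=h_{[K+1]}$ and a smaller $\ell^p$ norm. $\square$

For convex data, computing $\Gamma$ is a problem in one variable.

*Proposition 4:* Put $\lambda_0=1$, and suppose that $\lambda_0,\dots,\lambda_S$ is convex. Let $r_s=\max\{\lambda_s,\ \lambda_S+(S-s)t\}$. Then

$$\Gamma=\max_t\ \frac{K^{1-q}(1-r_K)^q}{\sum_{s=K+1}^S(r_{s-1}-r_s)^q+\lambda_St^{q-1}}, \tag{10}$$

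where $t>0$ ranges over $\lambda_{S-1}-\lambda_S\le t\le(1-\lambda_S)/S$.

*Proof:* For such $t$, the sequence $r$ is convex and $r_0=1$. Its differences $f_s=r_{s-1}-r_s$ form an admissible sequence with $f_S=t$. Averaging the first $K$ of them preserves admissibility and gives the ratio in (10).

Conversely, let $g$ be admissible and take $t=\max\{g_S,\lambda_{S-1}-\lambda_S\}$, which lies in the stated range. Then $D_s=R_s-r_s\ge0$ for all $s$. Indeed, $R_s\ge\lambda_S+(S-s)g_S$, and $r=\lambda$ if $t>g_S$. Since $g_s^{q-1}$ is nondecreasing, concavity and summation by parts give

$$\sum_{s>K}(f_s^q-g_s^q)\le q\sum_{s>K}g_s^{q-1}(D_s-D_{s-1})\le g_S^{q-1}(R_S-\lambda_S).$$

As $t^{q-1}\le g_S^{q-1}$, the denominator in (10) is at most $Q(g)$. The numerator is at least $K^{1-q}(1-R_K)^q\ge P(g)$. $\square$

To compare with earlier results, take $S=(a+1)K$ with $a\ge1/3$, and use only the information $\delta_S\le\delta$, where $0<\delta<1$. Every $\lambda_s$ is then $\lambda=(1-\delta)/(1+\delta)$. Substituting $z^2=Kt/(1-r_K)$ in (10), we find that $\Gamma<1$ exactly when

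$$1-\lambda=\frac{2\delta}{1+\delta}<\min_{0<z\le1}\frac{1+az^2}{1+z^{2-p}}. \tag{11}$$

For $p=1$ this is the condition of [5], and for $a=1$ it is that of [7].

If (2) holds, we may take $\delta<1-1/b$. Young's inequality gives $z^{2-p}=(az^2)^{1-q}b^{-q}\le az^2+q/b$, so

$$\frac{1+z^{2-p}}{1+az^2}\le1+\frac1{2b}<\frac{1+\delta}{2\delta}.$$

Rounding $aK$ up only helps. Thus Theorem 1 contains the theorem of [2].

We next derive the series test, which needs no convexity. Write $C_\nu=\pi\nu/\sin\pi\nu$ for $0<\nu<1$.

*Corollary 5:* Suppose that (3) holds with $S\ge4K/3$, and that

$$\sum_{s=K+1}^S\left(\frac{\lambda_s}{s-K}\right)^q\ge C_qK^{1-q}. \tag{12}$$

Then every $K$-sparse $x$ is the unique minimizer of (1). For each $p$ and $K$, no constant smaller than $C_q$ works for all $S$.

*Proof:* We use a reversed Hardy inequality of the type studied in [13]. Let $\phi\ge0$ be a nonincreasing step function of bounded support on $(0,\infty)$, and let $m(y)=\int_y^\infty\phi$. Then

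$$\int_0^\infty\left(\frac{m(y)}y\right)^\nu dy\le C_\nu\int_0^\infty\phi^\nu. \tag{13}$$

To see this, differentiate $(\int_y^w\phi)^\nu$ in $w$ and use $\int_y^w\phi\ge(w-y)\phi(w)$. This gives

$$m(y)^\nu\le\nu\int_y^\infty(w-y)^{\nu-1}\phi(w)^\nu\,dw.$$

Multiply by $y^{-\nu}$ and integrate, using $\int_0^wy^{-\nu}(w-y)^{\nu-1}dy=\pi/\sin\pi\nu$.

Given an admissible $g$, let $\phi=g_{K+i}$ on $(i-1,i]$ for $1\le i\le S-K$. Continue it by $g_S$ for a further length $R_S/g_S$, and then by zero. We have $\int\phi^q=Q(g)$, and $m(y)/y\ge\lambda_{K+i}/i$ on $(i-1,i]$. By (12) and (13), $Q(g)\ge K^{1-q}$. Since $P(g)\le K^{1-q}(1-\lambda_K)^q$, it follows that $\Gamma<1$.

For sharpness, let $h$ have $K$ entries equal to 1 and $n>K$ entries equal to $\beta=(K/n)^{1/p}$. Unique reconstruction fails for $\Phi_h$. With $S=K+n-1$, $U=1$, and $\lambda_s$ given by (5), the sum in (12) is

$$\frac K{(K+n\beta^2)^q}\cdot\frac1n\sum_{i=1}^{n-1}\left(\frac{n-i}i\right)^q.$$

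This tends to $C_qK^{1-q}$ as $n\to\infty$. $\square$

When $p<1$, a larger constant lets us replace the upper isometry bound by a bound on the columns. The proof uses Maurey's empirical method, which was applied at a single order for $p=1$ in [14].

*Proposition 6:* Let $0<p<1$, and let every column of $\Phi$ have squared norm at most $U$. If

$$\Sigma:=\sum_{s=K+1}^N\left(\frac{L_s(\Phi)}{U(s-K)}\right)^q>3C_pK^{1-q},$$

then every $K$-sparse $x$ is the unique minimizer of (1).

*Proof:* As before, take a nonzero null vector with $h_1\ge h_2\ge\dots\ge0$. Let $\phi=h_{K+i}$ on $(i-1,i]$, extended by zero, and define $m$ as in (13).

Fix $i\ge1$ and put $j=\lfloor i/2\rfloor$. Draw $i-j$ independent indices $l>K+j$ with probabilities $h_l/m(j)$. For each, add $m(j)e_l/(i-j)$ to $h_{[K+j]}$, and call the result $X$. (If $m(j)=0$, take $X=h$.) This vector is $(K+i)$-sparse and has mean $h$. Since $\Phi h=0$, independence gives

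$$L_{K+i}(\Phi)\|h_{[K]}\|_2^2\le\mathbb E\|\Phi X\|_2^2\le\frac{U\,m(j)^2}{i-j}.$$

Hence the first term of $\Sigma\|h_{[K]}\|_2^p$ is at most $m(0)^p\le\|h_{>K}\|_p^p$. For $i\ge2$, the $i$th term is at most $(m(y)/y)^p$ for every $y\in((i-2)/2,(i-1)/2)$. By (13),

$$\Sigma\,\|h_{[K]}\|_2^p\le(1+2C_p)\|h_{>K}\|_p^p\le3C_p\|h_{>K}\|_p^p.$$

Thus $\|h_{[K]}\|_p^p\le K^{1-q}\|h_{[K]}\|_2^p<\|h_{>K}\|_p^p$. $\square$

## III. EXAMPLES

### A. No Fixed Number of Orders Suffices

Our first example shows that sharpening the thresholds at a few orders cannot reproduce Theorem 1, even if those orders are chosen after seeing the matrix.

*Proposition 7:* Let $p\in(0,1]$, and let $K$ and $J$ be positive integers. There is a matrix $\Phi$ with orthonormal rows that satisfies the hypotheses of Corollary 5 and has the following property. For any orders $s_1,\dots,s_J$, there is a matrix $\Phi'$ of the same size, with orthonormal rows, such that

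$$L_{s_i}(\Phi')\ge L_{s_i}(\Phi),\qquad\delta_{s_i}(\Phi')\le\delta_{s_i}(\Phi)\qquad(1\le i\le J),$$

and for which (1) fails on a 1-sparse signal.

*Proof:* Put $\eta=\frac12(4J)^{-1/p}$ and $N=2Jn+1$. Let $\Phi=\Phi_h$, where

$$h=(1,\ \eta,\ \eta2^{-1/p},\ \dots,\ \eta n^{-1/p},\ 0,\dots,0)\in\mathbb R^N.$$

Here $1\le\|h\|_2^2\le2$. By (5), $L_s(\Phi)\le2\eta^2s^{1-2/p}$ for all $s$, and $L_s(\Phi)=0$ for $s>n$. For $s\le n/2$,

$$L_s(\Phi)\ge\tfrac12\eta^2s\,(2s)^{-2/p}.$$

Take $U=1$, $S=\lfloor n/2\rfloor$, and $\lambda_s=L_s(\Phi)$. The term of order $s$ in (12) is at least $\eta^p/(4s)$, so (12) holds for large $n$.

Given the orders, let $h'$ have first entry 1. For each $s_i\le n$, append a block of $2s_i$ entries equal to $2\eta s_i^{-1/p}$, and then pad with zeros to length $N$. We have

$$\|h'_{>1}\|_p^p\le2J(2\eta)^p=\tfrac12.$$

Hence $\Phi'=\Phi_{h'}$ fails on $e_1$, and $\|h'\|_2^2\le2$. Removing $s_i$ entries leaves at least half of the $i$th block, so

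$$L_{s_i}(\Phi')\ge2\eta^2s_i^{1-2/p}\ge L_{s_i}(\Phi).$$

For $s_i>n$ the comparison is trivial. Finally, $\delta_s=1-L_s$ for both matrices. $\square$

### B. Gaussian Measurements

Chartrand and Staneva [15] showed that $C_1(p)K+pC_2(p)K\log(N/K)$ Gaussian measurements suffice. For small $p$, the series test gives a small explicit coefficient for the logarithm. Let $c_*=1.763\ldots$ solve $c_*\log c_*=1$.

*Corollary 8:* For every $c>c_*$ there are $B$, $K_0$, and $p_0>0$ with the following property. Let $0<p\le p_0$, $K\ge K_0$, and

$$2BK+c\,pK\log(eN/K)\le M\le N.$$

If $\Phi$ has independent standard real Gaussian entries, then with probability at least $1-Me^{-M/2}$, every $K$-sparse $x$ is the unique minimizer of (1).

*Proof:* Choose an integer $B\ge2$ with $c(e^{-1/c}-e^{-B/c})>1$. Put $S=BK$ and $\Lambda=\log(eN/K)$, so that $\binom Ns\le e^{s\Lambda}$ for $s\ge K$.

For an $M\times s$ standard Gaussian matrix with $2\le s\le M-4$, and for $t\ge1$, we have by [16, Prop. 10.4] and [17, Thm. II.13]

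$$\Pr\left\{\sigma_{\min}\le\frac{M-s+1}{e\,t\sqrt M}\right\}\le t^{-(M-s+1)},\qquad\Pr\{\sigma_{\max}\ge\sqrt M+\sqrt s+t\}\le e^{-t^2/2}.$$

Apply the first bound for $K<s\le S$ with $t=e^{1+s/(cpK)}$, noting that $M-s+1\ge\max\{M/2,\ cpK\Lambda\}$. Apply the second for $s=S$ with $t^2=M+2S\Lambda$. Each union bound over supports costs at most $e^{-M/2}$. Outside these events, (3) holds with

$$U=M\Big(2+\sqrt{1+2B/(cp)}\Big)^2,\qquad\lambda_s=\kappa e^{-2s/(cpK)},\qquad\kappa=\frac M{4e^4U},$$

for $s>K$, and with $\lambda_s=\lambda_{K+1}$ for $s\le K$. The sum in (12), divided by $K^{1-q}$, is at least

$$\left(\frac\kappa B\right)^q\cdot\frac1K\sum_{s=K+1}^{BK}e^{-s/(cK)}.$$

As $p\to0$, the first factor and $C_q$ both tend to 1. As $K\to\infty$, the second factor tends to $c(e^{-1/c}-e^{-B/c})>1$. Corollary 5 now applies. $\square$

For comparison, insert the same estimate for $\lambda$ at one fixed order $(a+1)K$, $a\ge1$, into (11). Taking $z^p=(1-q)/a$ and letting $p\to0$ shows that $ae^{-(a+1)/c}\ge1$ is needed. This forces $c>3.59$. With these estimates, using all orders therefore halves the coefficient.

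## IV. CONCLUSIONS

Lower isometry bounds of different orders make cumulative contributions to $\ell^p$ reconstruction. Given such bounds up to an order $S\ge4K/3$ and one upper bound, the condition $\Gamma<1$ guarantees reconstruction at sparsity $K$, while $\Gamma\ge1$ permits failure at sparsity $K+1$. We have not closed this gap of one, nor found the optimal criterion when the upper bound also varies with the order. As in [2], the guarantees apply to the global minimizer, and computing it for $p<1$ is a separate problem.

## REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, no. 10, pp. 707–710, 2007.

[3] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, pp. 395–407, 2009.

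[4] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[6] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[7] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 47, pp. 566–584, 2019.

[8] B. Chen and A. Wan, "General RIP bounds of $\delta_{tk}$ for sparse signals recovery by $\ell_p$ $(0<p\le1)$ minimization," *Neurocomputing*, vol. 363, 2019.

[9] H. Ge, W. Chen, and M. K. Ng, "New RIP bounds for recovery of sparse signals with partial support information via weighted $\ell_p$-minimization," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

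[10] A. Wan, "Uniform RIP conditions for recovery of sparse signals by $\ell_p$ $(0<p\le1)$ minimization," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[11] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, pp. 89–101, 1998.

[12] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[13] J. Bergh, V. Burenkov, and L.-E. Persson, "Best constants in reversed Hardy's inequalities for quasimonotone functions," *Acta Sci. Math. (Szeged)*, vol. 59, 1994.

[14] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, pp. 881–904, 2017.

[15] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 035020, 2008.

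[16] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, pp. 217–288, 2011.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.
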